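# Exact Transfer Stabilization from Few Target Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** In transfer stabilization, a linear target system is to be stabilized using $N$ noisy samples of its own, sufficiently rich noisy data from a source system, and a bound on the distance between the two systems. The existing design is a sufficient linear matrix inequality (LMI) built on an outer approximation of the admissible target systems. We treat the admissible set itself, for static state feedback with a common quadratic Lyapunov function. We give a necessary and sufficient condition, and an algorithm that returns a controller whenever one exists with a prescribed, arbitrarily small margin. If the data and the margin are rational with total bit length $L$, the algorithm takes time $L^{O(N^2)}$, which is polynomial for fixed $N$. Under the Exponential Time Hypothesis, the exponent cannot be lowered to $o(N^2)$. We also give a single LMI of polynomial size. It is feasible whenever the existing one is, and whenever the problem remains solvable with all uncertainty bounds multiplied by $3+5\sqrt{N\ln(6N)}$. The existing design admits no such factor even for $N=1$, and no polynomial-time test admits a constant factor for all $N$ unless P = NP.

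**Index Terms:** Data-driven control, transfer stabilization, linear matrix inequalities, computational complexity.

## I. Introduction

A controller computed from noisy data has to work for every system that could have produced those data. Under an energy bound on the noise, these systems are the solutions of one quadratic matrix inequality (QMI). The matrix S-lemma [2], [3] and Petersen's lemma [4] then turn quadratic stabilization into an equivalent LMI. With few samples the solution set is unbounded, and it is natural to add prior knowledge. This leads to several QMIs, for which the S-procedure gives only sufficient conditions [5], [6].

Li, De Persis, Tesi and Monshizadeh [1] proposed to draw the prior knowledge from a similar *source* system on which experiments are cheap. The admissible *target* systems then form the intersection of a QMI set with a Minkowski sum of two matrix ellipsoids. Their Theorem 2 encloses the sum in a ball and applies the S-procedure to the ball and the target QMI. Their Theorem 1 is the special case of a disturbance-free source. They also prove a converse, but for scarce data its hypothesis holds only when the target data exclude no system from the ball (Remark 1).

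Kaminaga and Sasahara have since developed optimized enclosures of Minkowski sums by a single matrix ellipsoid [7], [8]. Other recent work concerns transfer identification [9] and qualitative priors such as stabilizability [10]. We know of no earlier tractable and exact design for the admissible set of [1].

### *Contribution*

We work with the data model and assumptions of [1] and, as there, seek a static gain with a common quadratic Lyapunov function. The difficulty of this problem turns out to be governed by the number $N$ of target samples.

1. Theorem 1 removes both the outer approximation and the S-procedure. A design is valid if and only if a system of $O(N^2)$ quadratic equations has no solution. For fixed $N$, this gives a polynomial-time design at any prescribed margin, whatever the system order.
2. Theorem 2 gives one LMI that accepts every design accepted in [1] and whose conservatism is $O(\sqrt{N\log(6N)})$. The bound does not depend on the system order or on the shapes of the disturbance bounds. In contrast, every enclosure of the Minkowski sum by one convex QMI can be arbitrarily conservative, already for $N=1$ (Proposition 1).
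3. Theorem 3 shows that the exponent $N^2$ is optimal under the Exponential Time Hypothesis (ETH). It also shows that constant conservatism for all $N$ is unattainable in polynomial time unless P = NP.

Theorem 1 combines Parrott's completion theorem [11] with the algorithm of Grigoriev and Pasechnik [13] for few quadratic equations, which builds on work of Barvinok [12]. The LMI of Theorem 2 is an instance of the containment criterion of [16], [17], which extends the matrix cube relaxation [15]. The criterion and its dual description are known, as is a general error bound that grows with the matrix size [18]. What is new here is a bound in terms of $N$ alone. Theorem 3 rests on a new reduction from the minimization of a spectral norm over a sphere.

### *Outline*

Section II states the problem and Section III contains the three theorems. Section IV compares the designs on an example that can be solved by hand, and Section V concludes. Three technical lemmas are proved in the Appendix.

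## II. Problem setup

### A. Notation and preliminaries

All matrices are real. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms, $M^\dagger$ for the pseudoinverse, $e_i$ for standard basis vectors, and $\mathrm{col}(\cdot)$ for vertical stacking. A *contraction* is a matrix of spectral norm at most one. For $\mathbf A\succ0$,

$$E\mathbf AE^\top\preceq\Delta\Delta^\top\iff E=\Delta F\mathbf A^{-1/2}\ \text{ for a contraction }F,\tag{1}$$

and one may take $F=\Delta^\dagger E\mathbf A^{1/2}$. We use the following known results.

**Fact 1** ([11]). If $[F_{11}\ F_{12}]$ and $\mathrm{col}(F_{11},F_{21})$ are contractions, then $\left[\begin{smallmatrix}F_{11}&F_{12}\\F_{21}&F_{22}\end{smallmatrix}\right]$ is a contraction for some $F_{22}$.

**Fact 2** ([13, Theorem 1.2, Remark 1.3]). Consider $k$ equations of degree at most two with rational coefficients and total bit length $L$. In time $L^{O(k)}$ one can decide whether they have a real solution and, if so, compute one as a vector of algebraic numbers. This solution can be approximated within $2^{-b}$ in time $L^{O(k)}b^{O(1)}$.

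**Fact 3** ([19]). If $\Lambda FM+(\Lambda FM)^\top\prec\mu I$ for all contractions $F$, then $\lambda\Lambda\Lambda^\top+\lambda^{-1}M^\top M\prec\mu I$ for some $\lambda>0$.

**Fact 4** ([20, Lemmas 3.4 and 4.3]). For symmetric matrices $C_j$, independent uniform signs $\sigma_j$ and $\theta\in\mathbb R$,
$$\mathbb E\operatorname{tr}\exp\Big(\theta\sum_j\sigma_jC_j\Big)\le\operatorname{tr}\exp\Big(\frac{\theta^2}2\sum_jC_j^2\Big).$$

### B. Transfer stabilization problem

The source ($j=S$) and the target ($j=T$) obey
$$x_j(i+1)=A_{j\star}x_j(i)+B_{j\star}u_j(i)+d_j(i),$$
where $x_j\in\mathbb R^n$, $u_j\in\mathbb R^m$, and $\Theta_{j\star}=[A_{j\star}\ B_{j\star}]$ is unknown. One trajectory of each system is recorded. The matrix $W_j$ has columns $\mathrm{col}(x_j(i),u_j(i))$, and $X_{j1}$ has columns $x_j(i+1)$. We write $W=W_T$ and denote its number of columns by $N\ge1$.

The matrix $D_j$ with columns $d_j(i)$ satisfies $D_jD_j^\top\preceq\Delta_j\Delta_j^\top$ for a known, possibly singular or zero, $\Delta_j$. Hence $\Theta_{j\star}$ lies in
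$$\mathcal E_j=\{\Theta:(X_{j1}-\Theta W_j)(X_{j1}-\Theta W_j)^\top\preceq\Delta_j\Delta_j^\top\}.$$
The two assumptions of [1] are in force throughout.

**Assumption 1.** $\operatorname{rank}W_S=n+m$.

**Assumption 2.** $\|\Theta_{T\star}-\Theta_{S\star}\|\le\epsilon$ for a known $\epsilon>0$.

Let $\Upsilon_S(\epsilon)=\mathcal E_S+\{E:\|E\|\le\epsilon\}$. The admissible targets form the nonempty compact set $\mathcal I=\mathcal E_T\cap\Upsilon_S(\epsilon)$. Put $\Theta_c=X_{S1}W_S^\dagger$, $R=X_{T1}-\Theta_cW$, and
$$\begin{aligned}
\mathbf A_1&=W_SW_S^\top,&\mathbf Q_1&=\Delta_S\Delta_S^\top-(X_{S1}-\Theta_cW_S)(X_{S1}-\Theta_cW_S)^\top,\\
\mathbf A_2&=I_{n+m},&\mathbf Q_2&=\epsilon^2I_n,\\
\mathbf A_3&=I_N,&\mathbf Q_3&=\Delta_T\Delta_T^\top.
\end{aligned}$$
Completing the square in $\mathcal E_S$ shows that $\mathbf Q_1\succeq0$ and that $\mathcal I$ is the member $\kappa=1$ of the family

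$$\mathcal I_\kappa=\{\Theta_c+E_1+E_2:\ (E_1+E_2)W+E_3=R,\ \ E_k\mathbf A_kE_k^\top\preceq\kappa^2\mathbf Q_k,\ k=1,2,3\}.\tag{2}$$

We use $\kappa\ge1$ to measure conservatism. If $\epsilon$, $\Delta_S$ and $\Delta_T$ are all multiplied by $\kappa$, the resulting admissible set contains $\mathcal I_\kappa$. It equals $\mathcal I_\kappa$ when $W_S$ is square.

For symmetric $P$ and $Y\in\mathbb R^{m\times n}$, let
$$G=\mathrm{col}(P,Y),\qquad\mathcal L(\Theta)=\begin{bmatrix}P&\Theta G\\G^\top\Theta^\top&P\end{bmatrix}.$$
For $\Theta=[A\ B]$, the inequality $\mathcal L(\Theta)\succ0$ says that $P\succ0$ and $(A+BK)P(A+BK)^\top\prec P$, where $K=YP^{-1}$.

**Problem 1.** Find $(P,Y)$ such that $\mathcal L(\Theta)\succ0$ for all $\Theta\in\mathcal I$.

Every solution makes $A_{T\star}+B_{T\star}K$ Schur stable. We identify $(P,Y)$ with the vector $\xi$ of its independent entries. The *margin* of a solution is $\min_{\Theta\in\mathcal I}\lambda_{\min}(\mathcal L(\Theta))/|\xi|$, which is positive by compactness.

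To state the condition of [1], let $\varrho=\epsilon+\|\mathbf Q_1^{1/2}\|\|\mathbf A_1^{-1/2}\|$ and
$$\mathbf N_T=\begin{bmatrix}X_{T1}\\-W\end{bmatrix}\begin{bmatrix}X_{T1}\\-W\end{bmatrix}^\top-\mathrm{diag}(\mathbf Q_3,0),\qquad
\mathbf N_S=\begin{bmatrix}\Theta_c\\-I\end{bmatrix}\begin{bmatrix}\Theta_c\\-I\end{bmatrix}^\top-\mathrm{diag}(\varrho^2I,0).$$
After a Schur complement, the LMI of [1, Theorem 2] reads

$$\mathrm{diag}(\alpha I-P,\ GP^{-1}G^\top)\preceq\tau_T\mathbf N_T+\tau_S\mathbf N_S,\qquad P\succ0,\ \alpha>0,\ \tau_S,\tau_T\ge0.\tag{3}$$

For $\Delta_S=0$ this is the LMI of [1, Theorem 1].

**Remark 1.** The converse in [1, Proposition 1] assumes $\mu_T\mathbf N_T+\mu_S\mathbf N_S\succ0$ for some real $\mu_T,\mu_S$. If $N<n+m$, the lower right block $\mu_TWW^\top+\mu_SI$ forces $\mu_S>0$. Put $f_j(\Theta)=[I\ \Theta]\mathbf N_j[I\ \Theta]^\top$. Both $f_j$ are negative semidefinite at $\Theta_{T\star}$, so $\mu_T<0$. Then $|\mu_T|f_T\prec\mu_Sf_S$ everywhere, and the whole ball $\|\Theta-\Theta_c\|\le\varrho$ lies in $\mathcal E_T$.

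## III. Main results

We first solve Problem 1 without relaxation, then give a design by one LMI, and finally prove the lower bounds.

### A. Exact design

The target data constrain only the product $\Theta W$. A violation of the Lyapunov inequality involves only a product $\Theta^\top v$. The following lemma describes exactly how the first product restricts the second.

**Lemma 1.** Let $V\in\mathbb R^{n\times q}$ and $H\in\mathbb R^{(n+m)\times q}$. There is $\Theta\in\mathcal I$ with $\Theta^\top V=H$ if and only if there are $T_1,T_2,T_3\in\mathbb R^{n\times N}$ and $H_1,H_2$ such that

$$\sum_{k=1}^3\mathbf Q_kT_k=R,\qquad H=\Theta_c^\top V+H_1+H_2,\qquad T_3^\top\mathbf Q_3T_3\preceq I,\tag{4a}$$

and, for $k=1,2$,

$$T_k^\top\mathbf Q_kT_k\preceq W^\top\mathbf A_k^{-1}W,\qquad H_k^\top\mathbf A_kH_k\preceq V^\top\mathbf Q_kV,\qquad V^\top\mathbf Q_kT_k=H_k^\top W.\tag{4b}$$

*Proof of Lemma 1.* Given $E_1,E_2,E_3$ as in (2) with $\kappa=1$, take $T_3=\mathbf Q_3^\dagger E_3$ and, for $k=1,2$, take $T_k=\mathbf Q_k^\dagger E_kW$ and $H_k=E_k^\top V$. Then (4) follows from (1).

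Conversely, let (4) hold and fix $k\in\{1,2\}$. Put
$$W'=\mathbf A_k^{-1/2}W,\quad T'=\mathbf Q_k^{1/2}T_k,\quad V'=\mathbf Q_k^{1/2}V,\quad H'=\mathbf A_k^{1/2}H_k.$$
By the two inequalities in (4b), the rules $W'a\mapsto T'a$ and $V'b\mapsto H'b$ define contractions on $\operatorname{im}W'$ and $\operatorname{im}V'$. Split $\mathbb R^{n+m}$ and $\mathbb R^n$ orthogonally along these two subspaces. The first contraction prescribes the first block column of a matrix $F$, and the transpose of the second prescribes its first block row. They agree on the common block because $V'^\top T'=H'^\top W'$.

Fact 1 therefore gives a contraction $F$ with $FW'=T'$ and $F^\top V'=H'$. The matrix $E_k=\mathbf Q_k^{1/2}F\mathbf A_k^{-1/2}$ satisfies
$$E_k\mathbf A_kE_k^\top\preceq\mathbf Q_k,\qquad E_kW=\mathbf Q_kT_k,\qquad E_k^\top V=H_k.$$
With $E_3=\mathbf Q_3T_3$, condition (4a) shows that $\Theta=\Theta_c+E_1+E_2$ belongs to $\mathcal I$ and satisfies $\Theta^\top V=H$. ∎

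In complexity statements all inputs are rational, and $L$ denotes their total bit length.

**Theorem 1.** Let Assumptions 1 and 2 hold.

(i) A pair $(P,Y)$ solves Problem 1 if and only if the system formed by (4), with $q=1$, $V=v$, $H=h$, and by
$$|v|^2+|w|^2=1,\qquad v^\top Pv+w^\top Pw+2h^\top Gw\le0\tag{5}$$
has no real solution.

(ii) There is an algorithm that takes the data and a number $\beta\in(0,1)$ and runs in time $L^{O(N^2)}$. It either returns a rational solution of Problem 1 or correctly reports that no solution has margin at least $\beta$.

(iii) Given the data and a gain $K$, one can decide in time $L^{O(N^2)}$ whether $A+BK$ is Schur stable for every $[A\ B]\in\mathcal I$.

*Proof of Theorem 1.* (i) For $h=\Theta^\top v$, the left side of the inequality in (5) is the quadratic form of $\mathcal L(\Theta)$ at $\mathrm{col}(v,w)$. The claim follows from Lemma 1.

(ii) Replace all linear equations in (4a) by one equation stating that the sum of their squared residuals vanishes. Replace each inequality $C\preceq C'$ by $C'-C=Z^\top Z$ with a new variable $Z$. These inequalities have order $N$ or $1$, so (4)–(5) becomes a system of $O(N^2)$ quadratic equations. By Fact 2, any $\xi$ of bit length $L^{O(1)}$ can be tested in time $L^{O(N^2)}$.

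Since $\|\Theta\|\le\|\Theta_c\|+\varrho$ on $\mathcal I$, we can compute $c\ge1$ with $\log c\le L^{O(1)}$ such that $\|\mathcal L(\Theta)\|\le c|\xi|$ for all $\xi$ and all $\Theta\in\mathcal I$. Consider the compact convex set
$$\mathcal K=\{\xi:\ |\xi|\le2,\ \ \mathcal L(\Theta)\succeq\tfrac\beta2I\ \text{ for all }\Theta\in\mathcal I\}.$$
If some solution has margin at least $\beta$, then $\mathcal K$ contains a ball of radius $\beta/(2c)$. We answer a rational query $\xi_0$ as follows.

- If $|\xi_0|>2$, the vector $\xi_0$ itself defines a hyperplane separating $\xi_0$ from $\mathcal K$.
- Otherwise we test (4)–(5). If it has no solution, we return $\xi_0$, which solves Problem 1 by (i).
- If it has a solution, fix its components $(v,w,h)$ and write the left side of the inequality in (5) as $\gamma^\top\xi$. Then $\gamma^\top\xi_0\le0$, whereas $\gamma^\top\xi\ge\beta/2$ on $\mathcal K$ by Lemma 1. Fact 2 provides a nonzero rational $\tilde\gamma$ of bit length $L^{O(1)}$ with $|\tilde\gamma-\gamma|\le\beta/16$. It separates, because $\tilde\gamma^\top(\xi-\xi_0)\ge\beta/4$ on $\mathcal K$.

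Run the central-cut ellipsoid method [14, Theorem 3.2.1] with these cuts. It makes $L^{O(1)}$ queries, each of bit length $L^{O(1)}$. Unless one of them is returned, it certifies that $\mathcal K$ has smaller volume than a ball of radius $\beta/(2c)$. In that case no solution has margin at least $\beta$.

(iii) Let $J_0=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$. Splitting a complex eigenvector into real and imaginary parts, we see that $A+BK$ fails to be Schur stable exactly when
$$M:=(A+BK)^\top V=aV+bVJ_0$$
for some $V\in\mathbb R^{n\times2}$ with $\|V\|_F=1$ and some $a^2+b^2\ge1$. The matrices $V$ and $VJ_0$ are orthonormal in the trace inner product. The displayed equation is thus equivalent to
$$\operatorname{tr}(M^\top V)=a,\qquad\operatorname{tr}(M^\top VJ_0)=b,\qquad\|M\|_F^2=a^2+b^2.$$
Substitute $M=[I\ K^\top]H$ and append (4) with $q=2$. This again gives $O(N^2)$ quadratic equations, and Fact 2 applies. ∎

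**Remark 2.** The number $\beta$ serves only to stop the search, and the cost is polynomial in $\log(1/\beta)$ for fixed $N$. A returned pair solves Problem 1 exactly. Running the algorithm with $\beta=1/2,1/4,\dots$ produces a controller if and only if Problem 1 is solvable. Part (iii) does not require a common Lyapunov function.

### B. Design by a single LMI

The algorithm above uses symbolic computation and has a large exponent. We now give a semidefinite program whose size is polynomial in $n$, $m$ and $N$ together.

The constraint $E\mathbf A_kE^\top\preceq\mathbf Q_k$ is equivalent to
$$\Gamma_k(E):=\begin{bmatrix}\mathbf Q_k&E\\E^\top&\mathbf A_k^{-1}\end{bmatrix}\succeq0.$$
For a symmetric matrix $\Omega$ with blocks $\Omega^{ab}$ of order $2n$, write $\Omega\star\Gamma=\sum_{a,b}\Gamma_{ab}\Omega^{ab}$. We seek $P$, $Y$, $\Omega_0\succ0$ and $\Omega_1,\Omega_2,\Omega_3\succeq0$ such that

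$$\mathcal L(\Theta_c+E_1+E_2)=\Omega_0+\sum_{k=1}^3\Omega_k\star\Gamma_k(E_k),\qquad E_3:=R-(E_1+E_2)W,\tag{6}$$

holds identically in $(E_1,E_2)$. Both sides are affine in $(E_1,E_2)$, so matching coefficients gives linear equations in the unknowns. Thus (6) is an LMI.

**Theorem 2.** Let Assumptions 1 and 2 hold, and put $\kappa_N=3+5\sqrt{N\ln(6N)}$.

(i) If (6) holds, then $(P,Y)$ solves Problem 1.

(ii) If $(P,Y)$ satisfies the condition (3) of [1], then (6) is feasible with the same $(P,Y)$.

(iii) If $\mathcal L(\Theta)\succ0$ for all $\Theta\in\mathcal I_{\kappa_N}$, then (6) is feasible with the same $(P,Y)$.

The proof uses systems with matrix entries. A *lifted system* is a triple $(\hat E_1,\hat E_2,\hat E_3)$ of block matrices, all of whose blocks are symmetric of a common order $d$, such that
$$\hat E_k(\mathbf A_k\otimes I_d)\hat E_k^\top\preceq\mathbf Q_k\otimes I_d,\qquad(\hat E_1+\hat E_2)(W\otimes I_d)+\hat E_3=R\otimes I_d.$$
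We associate with it the matrices
$$\hat\Theta=\Theta_c\otimes I+\hat E_1+\hat E_2,\qquad\hat{\mathcal L}=\begin{bmatrix}P\otimes I&\hat\Theta(G\otimes I)\\(G\otimes I)^\top\hat\Theta^\top&P\otimes I\end{bmatrix}.$$
The next two lemmas are proved in the Appendix. The first is a version of the duality in [16] that needs no interior point.

**Lemma 2.** If $\hat{\mathcal L}\succ0$ for every lifted system, then (6) is feasible with the given $(P,Y)$.

**Lemma 3.** If $\mathcal L(\Theta)\succ0$ on $\mathcal I_{\kappa_N}$, then $\hat{\mathcal L}\succ0$ for every lifted system.

*Proof of Theorem 2.* Since $\Omega\star\gamma\gamma^\top=(\gamma\otimes I)^\top\Omega(\gamma\otimes I)$, the product $\Omega\star\Gamma$ is positive semidefinite whenever both factors are. This gives (i). Lemmas 2 and 3 give (iii).

For (ii), take a lifted system. Form the Kronecker product of (3) with $I_d$, and multiply by $[I\ \hat\Theta]$ on the left and by its transpose on the right. With $\hat E=\hat E_1+\hat E_2$ we obtain
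$$\alpha I-P\otimes I+\hat\Theta(GP^{-1}G^\top\otimes I)\hat\Theta^\top\preceq\tau_T(\hat E_3\hat E_3^\top-\mathbf Q_3\otimes I)+\tau_S(\hat E\hat E^\top-\varrho^2I).$$
By (1), $\|\hat E\|\le\varrho$, so the right side is negative semidefinite. A Schur complement gives $\hat{\mathcal L}\succ0$, and Lemma 2 applies. ∎

### C. Optimality of the dependence on the number of samples

Recall that ETH asserts the existence of $c>0$ such that 3-SAT with $h$ variables cannot be solved in time $O(2^{ch})$.

**Theorem 3.**

(i) Under ETH, the task in Theorem 1(ii) cannot be performed in time $f(N)L^{o(N^2)}$ for any function $f$.

(ii) Fix $\kappa\ge1$. Unless P = NP, no polynomial-time algorithm distinguishes data for which some $(P,Y)$ satisfies $\mathcal L\succ0$ on $\mathcal I_\kappa$ from data for which $\mathcal I$ contains a system that is not stabilizable.

Both parts rely on one reduction, whose proof is in the Appendix. For matrices $M_1,\dots,M_t\in\mathbb Q^{s\times d}$, define
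$$M(y)=[M_1y\ \cdots\ M_ty],\qquad\omega=\min_{|y|=1}\|M(y)\|.$$

**Lemma 4.** Given $M_1,\dots,M_t$ and rationals $g>\kappa\ge1$, one can construct in polynomial time rational data with $N=2t+2$ that are compatible with Assumptions 1 and 2, together with $\xi=(P,0)\neq0$ and $\beta\in(0,1)$, such that:

(a) if $\omega\le1$, then $\mathcal I$ contains a system $[A\ 0]$ in which $A$ has the eigenvalue $1$;

(b) if $\omega\ge g^3$, then $\mathcal L(\Theta)\succeq\beta|\xi|I$ for all $\Theta\in\mathcal I_\kappa$.

*Proof of Theorem 3.* (i) By the sparsification lemma [21] and the textbook reduction from 3-SAT, ETH implies that for some $c_1>0$, Subset Sum with $h$ positive integers of $O(h)$ bits cannot be solved in time $O(2^{c_1h})$. Take such an instance, with target $b$ and total sum $\bar b$.

We use the standard passage to $k$-SUM (compare [24]). Split the integers evenly into a fixed number $k$ of groups, and let $S_j$ be the set of subset sums of group $j$. Let $y$ have the coordinates $y_0$, $y_j$ and $z_{j\sigma}$, for $1\le j\le k$ and $\sigma\in S_j$. Consider the $3k+1$ quadratic forms

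$$\sum_\sigma z_{j\sigma}^2-y_0^2,\qquad\sum_\sigma\sigma z_{j\sigma}^2-y_0y_j,\qquad\sum_\sigma\sigma^2z_{j\sigma}^2-y_j^2,\qquad y_0\sum_{j=1}^ky_j-by_0^2.\tag{7}$$

If $b=\sum_j\sigma_j$ with $\sigma_j\in S_j$, they all vanish at the point with $y_0=1$, $y_j=\sigma_j$, $z_{j\sigma_j}=1$ and all other coordinates zero.

Conversely, suppose that all forms have modulus at most $\delta=(5k\bar b)^{-4}$ at some unit vector. The first and third families give $1\le3k\bar b^2(y_0^2+\delta)$, so $y_0^2\ge1/(4k\bar b^2)$. After rescaling to $y_0=1$, the moduli are at most $\delta'=4k\bar b^2\delta<0.01$. Then $|y_j|\le2\bar b$, $\sum_\sigma z_{j\sigma}^2\ge1/2$, and
$$\sum_\sigma(\sigma-y_j)^2z_{j\sigma}^2\le(1+|y_j|)^2\delta'\le9\bar b^2\delta'.$$
Some $\sigma_j\in S_j$ therefore satisfies $|\sigma_j-y_j|\le(18\bar b^2\delta')^{1/2}\le0.4/k$. It follows that $|\sum_j\sigma_j-b|<1$, so the instance is solvable.

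Next we pack the forms into a Gram matrix of order $O(\sqrt k)$. Let $t$ be the least integer with $t(t-1)/2\ge3k+1$. Form a $t\times t$ block matrix $\mathcal Q$ by placing the symmetric matrix of each form (7) in its own pair of positions $(a,a')$ and $(a',a)$ with $a\ne a'$, and zeros elsewhere. For an integer $c\ge\|\mathcal Q\|$, compute a rational factorization
$$I+\mathcal Q/c=[M_1\ \cdots\ M_t]^\top[M_1\ \cdots\ M_t].$$
This takes polynomial time: use symmetric Gaussian elimination, and write each pivot $p/q=pq/q^2$ as a sum of rational squares by expanding $pq$ in binary.

For unit $y$, the matrix $M(y)^\top M(y)$ has unit diagonal, and its off-diagonal entries are zero or the values of the forms (7) divided by $c$. Hence $\omega=1$ if the instance is solvable. Otherwise a $2\times2$ principal submatrix shows that $\omega^2\ge1+\delta/c\ge g^6$, where $g=1+\delta/(12c)$.

Apply Lemma 4 with $\kappa=1$. An algorithm as in Theorem 1(ii) then returns a controller exactly when the Subset Sum instance is unsolvable. Here $N^2=O(k)$, and $L\le(h2^{h/k})^{c_2}$ for large $h$ with an absolute constant $c_2$. For a sufficiently large fixed $k$, a running time $f(N)L^{o(N^2)}$ would be $O(2^{c_1h})$, contradicting ETH.

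(ii) We may take $\kappa$ to be an integer. The *width* of rational points $p_1,\dots,p_h$ is $\min_{|y|=1}\max_{i,j}|(p_i-p_j)^\top y|$. Unless P = NP, it cannot be approximated in polynomial time within any constant factor when the dimension is part of the input [22]; see also [23].

List the differences $p_i-p_j$ as $v_1,\dots,v_t$ and put $M_a=e_av_a^\top$. Then $M(y)$ is diagonal and $\omega$ is the width. By Lemma 4 with $g=2\kappa$, an algorithm as in (ii) distinguishes $\omega\le1$ from $\omega\ge g^3$. Zero width is detected by a rank test, and the logarithm of a nonzero width is polynomially bounded in modulus. Running the algorithm on polynomially many rescalings by powers of two thus locates the width within the constant factor $2g^3$. ∎

## IV. Case study

### A. Second order system

Fix any $\kappa\ge1$, and put $\epsilon=1/(3\kappa)$ and $\theta=\epsilon^2/25$. Let both true systems be the unstable, stabilizable pair $A_\star=\mathrm{diag}(0,2)$, $B_\star=e_2$. Disturbances may enter the first state only, with bounds $\Delta_S=\epsilon e_1$ and $\Delta_T=2e_1$. Their actual values are zero.

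The source starts at $e_1$ and receives the inputs $0,\theta,1$. The target starts at $e_1$ and receives the single input $0$. Thus $N=1$, $\Theta_c=[A_\star\ B_\star]$, and
$$W_S=\begin{bmatrix}1&0&0\\0&0&\theta\\0&\theta&1\end{bmatrix},\qquad\mathcal E_T=\{[A\ B]:\ A_{21}=0,\ |A_{11}|\le2\}.$$

In (2) we have $E_1=e_1\phi^\top$ with $|W_S^\top\phi|\le\kappa\epsilon$, and $\|E_2\|\le\kappa\epsilon$. The gain $K=[0\ \ {-2}]$ gives $A+BK=(E_1+E_2)\,\mathrm{col}(I,K)$. On $\mathcal I_\kappa$ this matrix is bounded and upper triangular, and its diagonal entries have modulus at most $2/3$ and $\sqrt5/3$. Hence $P=\mathrm{diag}(\lambda,1)$ and $Y=KP$ satisfy $\mathcal L\succ0$ on $\mathcal I_\kappa$ for large $\lambda$.

In particular, Problem 1 is solvable. By Theorem 2, the LMI (6) is feasible as soon as $\kappa\ge\kappa_1$, and $\kappa_1<10$.

### B. Comparison

The authors of [1] point out that their ball may be replaced by another convex QMI set, and [7], [8] provide such sets. In this example no choice succeeds, however the intersection with $\mathcal E_T$ is handled afterwards.

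**Proposition 1.** For the data above, let
$$\mathcal O=\{\Theta_c+E:\ E\mathbf AE^\top+E\mathbf B+\mathbf B^\top E^\top\preceq\mathbf Q\},\qquad\mathbf A\succeq0,$$
contain $\Upsilon_S(\epsilon)$. Then no static gain stabilizes all systems in $\mathcal O\cap\mathcal E_T$. In particular, (3) is infeasible for every choice of $\kappa$.

*Proof of Proposition 1.* Since $\Theta_c\in\mathcal O$, we have $\mathbf Q\succeq0$. Suppose first that $\mathbf Q\succ0$, and put
$$a_i=\mathbf Q^{-1/2}e_i,\qquad b_j=\mathbf Q^{-1/2}\mathbf B^\top e_j,\qquad c_j=\max\{\mathbf A_{jj}^{1/2},|b_j|\}.$$
For $t>0$, both points $\Theta_c\pm te_ie_j^\top$ lie in $\mathcal O$ if and only if
$$t^2\mathbf A_{jj}a_ia_i^\top\pm t(a_ib_j^\top+b_ja_i^\top)\preceq I.$$
Averaging the two inequalities, and using $\|ab^\top+ba^\top\|\ge|a||b|$, shows that this requires $t|a_i|c_j\le1$. By the triangle inequality, $t|a_i|c_j\le2/5$ is sufficient.

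The set $\Upsilon_S(\epsilon)$ contains $\Theta_c\pm(25/\epsilon)e_1e_2^\top$ and $\Theta_c\pm\epsilon e_2e_1^\top$. Therefore $|a_1|c_2\cdot|a_2|c_1\le1/25$, and $|a_i|c_i\le1/5$ for some $i\in\{1,2\}$. For this $i$, both points $\Theta_c\pm2e_ie_i^\top$ lie in $\mathcal O$. If $\mathbf Q$ is singular, apply the argument to $\mathbf Q+sI$ and let $s\downarrow0$ along a sequence on which $i$ is constant.

Both points also lie in $\mathcal E_T$. For any gain, their closed-loop traces differ by $4$. A Schur stable matrix of order two has trace in $(-2,2)$, so at least one of the two closed loops is not Schur stable. ∎

## V. Conclusion

Scarcity of target data, which motivates transfer stabilization, also makes it tractable. With a common quadratic Lyapunov function and a prescribed margin, the problem can be solved without relaxation in time $L^{O(N^2)}$, and this exponent is optimal under ETH. A single LMI comes within a factor that depends only on $N$.

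We do not know whether the order $\sqrt{N\log N}$ of that factor is sharp. The lower bounds use a noisy source and strongly anisotropic disturbance bounds, so more special data may allow faster algorithms. Without a common Lyapunov function, Theorem 1 verifies a given gain but does not design one.

## Appendix

*Proof of Lemma 2.* Work in the finite-dimensional space of affine maps
$$(E_1,E_2)\mapsto S_0+\sum_{k=1,2}\sum_{a,b}(E_k)_{ab}S_k^{ab}$$
with symmetric coefficients of order $2n$. The right sides of (6) form a convex set that is invariant under positive scaling. Suppose that the left side is not in this set. Then some nonzero linear functional
$$\varphi=\operatorname{tr}(ZS_0)+\sum_{k=1,2}\sum_{a,b}\operatorname{tr}(Z_k^{ab}S_k^{ab}),$$
with symmetric $Z$ and $Z_k^{ab}$, is nonnegative on the set and nonpositive at the left side.

Let $Z_k$ be the block matrix $(Z_k^{ab})$, and put $Z_3=R\otimes Z-(Z_1+Z_2)(W\otimes I)$. Varying $\Omega_0$ and each $\Omega_k$ gives
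$$Z\succeq0,\qquad\begin{bmatrix}\mathbf Q_k\otimes Z&Z_k\\Z_k^\top&\mathbf A_k^{-1}\otimes Z\end{bmatrix}\succeq0,\quad k=1,2,3.$$
Hence $\ker Z\subseteq\ker Z_k^{ab}$ for all $k,a,b$. In particular $Z\ne0$, since $\varphi\ne0$.

Write $Z=CC^\top$ with $C$ of full column rank $d$. Then $Z_k^{ab}=C\hat E_k^{ab}C^\top$ with symmetric $\hat E_k^{ab}$, and a congruence by $I\otimes C^\dagger$ shows that the matrices $\hat E_k$ form a lifted system. The value of $\varphi$ at the left side of (6) equals $z^\top\hat{\mathcal L}z$, where $z\ne0$ stacks the rows of $C$. This value is nonpositive, contradicting $\hat{\mathcal L}\succ0$. ∎

*Proof of Lemma 3.* We split each perturbation into two parts that the target data do not see and one part that acts on few directions.

*Step 1: normalization.* For block diagonal $F=\mathrm{diag}(F_1,F_2,F_3)$ define
$$E(F)=\sum_{k=1,2}\mathbf Q_k^{1/2}F_k\mathbf A_k^{-1/2},\qquad\mathcal D(F)=E(F)W+\mathbf Q_3^{1/2}F_3.$$
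By (1), $\mathcal I_\kappa=\{\Theta_c+E(F):\mathcal D(F)=R,\ \|F\|\le\kappa\}$.

Let $\Pi_k$ be the orthogonal projector onto $\operatorname{im}\mathbf A_k^{-1/2}W$, and put $\Pi=\mathrm{diag}(\Pi_1,\Pi_2,I_N)$. Then $\operatorname{rank}\Pi\le3N$ and $\mathcal D(F)=\mathcal D(F\Pi)$. Since $\mathcal I$ is nonempty, there is a contraction $\bar F=\bar F\Pi$ with $\mathcal D(\bar F)=R$. Put $\mathcal L_0=\mathcal L(\Theta_c+E(\bar F))\succ0$ and
$$S(F)=\mathcal L_0^{-1/2}\begin{bmatrix}0&E(F)G\\G^\top E(F)^\top&0\end{bmatrix}\mathcal L_0^{-1/2},\qquad\mu=\frac1{\kappa_N-1}.$$
Applying the hypothesis to $\bar F\pm F/\mu$ gives

$$\|S(F)\|<\mu\quad\text{whenever }\mathcal D(F)=0\text{ and }\|F\|\le1.\tag{8}$$

Extend $S$ linearly by $S(F\otimes C)=S(F)\otimes C$. Given a lifted system, put
$$\hat F_k=((\mathbf Q_k^{1/2})^\dagger\otimes I)\,\hat E_k\,(\mathbf A_k^{1/2}\otimes I).$$
Then $\hat F=\mathrm{diag}(\hat F_1,\hat F_2,\hat F_3)$ is a contraction with symmetric blocks, and $\hat{\mathcal L}$ is congruent to $I+S(\hat F-\bar F\otimes I)$. Write
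$$\hat F-\bar F\otimes I=\hat U_1+\hat U_2+\hat V,\qquad\hat V=\hat F(\Pi\otimes I)-\bar F\otimes I,$$
where the only nonzero diagonal block of $\hat U_k$ is $\hat F_k((I-\Pi_k)\otimes I)$. By the definition of $\kappa_N$, it suffices to prove

$$\|S(\hat U_k)\|<\mu\quad(k=1,2),\qquad\|S(\hat V)\|\le5\mu\sqrt{N\ln(6N)}.\tag{9}$$

*Step 2: the parts not seen by the data.* Suppose that the only nonzero block of $F$ is $F_k=\Phi(I-\Pi_k)$. Then $\mathcal D(F)=0$ and $S(F)=\Lambda\Phi M+(\Lambda\Phi M)^\top$ for fixed matrices $\Lambda$ and $M$. By (8) and Fact 3, $C:=\lambda\Lambda\Lambda^\top+\lambda^{-1}M^\top M\prec\mu I$ for some $\lambda>0$.

Because the blocks of $\hat F_k$ are symmetric, $S(\hat U_k)$ is the sum of $(\Lambda\otimes I)\hat F_k(M\otimes I)$ and its transpose. Young's inequality gives $\pm S(\hat U_k)\preceq C\otimes I$, which proves the first bound in (9).

*Step 3: reduction of the remaining part to a random sum.* For $f,h\in\mathbb R^d$ put $\hat V[f,h]=(I\otimes f^\top)\hat V(I\otimes h)$. We have $\|\hat V\|\le2$ and
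$$\hat V[f,h]=\hat V[h,f]=\hat V[f,h]\Pi,\qquad\mathcal D(\hat V[f,h])=(f^\top h)R-(f^\top h)R=0.$$

The equations $\Pi_k\mathbf A_k^{-1/2}[0\ \ G]\mathcal L_0^{-1/2}z=0$, $k=1,2$, define a subspace of $\mathbb R^{2n}$ of codimension at most $2N$. Let $\Pi_0$ project onto its orthogonal complement. Then $(I-\Pi_0)S(F)(I-\Pi_0)=0$ whenever $F=F\Pi$. For a unit vector $z\in\mathbb R^{2n}\otimes\mathbb R^d$, put $b=(\Pi_0\otimes I)z$ and $a=2z-b$. It follows that
$$z^\top S(\hat V)z=a^\top S(\hat V)b,\qquad|a|^2|b|^2=(4-3|b|^2)|b|^2\le4/3.$$

Take singular value decompositions $a=\sum_ja_j\otimes f_j$ and $b=\sum_lb_l\otimes h_l$. The families $(a_j)$ and $(b_l)$ are orthogonal, the families $(f_j)$ and $(h_l)$ are orthonormal, and the second sum has at most $2N$ terms. For independent uniform signs $\sigma_j,\sigma_l'$, put $h=\sum_l\sigma_l'h_l$ and $V_j=\hat V[f_j,h]$. Expanding and averaging gives
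$$a^\top S(\hat V)b=\mathbb E\Big[\Big(\sum_j\sigma_ja_j\Big)^\top S\Big(\sum_j\sigma_jV_j\Big)\Big(\sum_l\sigma_l'b_l\Big)\Big].$$
The two outer vectors have norms $|a|$ and $|b|$. Hence (8) yields

$$|z^\top S(\hat V)z|\le\frac{2\mu}{\sqrt3}\ \mathbb E\Big\|\sum_j\sigma_jV_j\Big\|.\tag{10}$$

*Step 4: the random sum.* Fix $\sigma'$. Since $\sum_jf_jf_j^\top\preceq I$, $|h|^2\le2N$ and $V_j=V_j\Pi$, we have $\sum_jV_j^\top V_j\preceq8N\Pi$. Writing $V_j=\hat V[h,f_j]$, we obtain in the same way $\sum_jV_jV_j^\top\preceq8NI$. Put
$$C_j=\frac1{\sqrt{8N}}\begin{bmatrix}0&V_j\\V_j^\top&0\end{bmatrix},\qquad X=\sum_j\sigma_jC_j.$$
Then $\sum_jC_j^2\preceq I$ and $\operatorname{tr}\sum_jC_j^2\le6N$. The spectrum of $X$ is symmetric about zero, so $\operatorname{tr}(e^{\theta X}-I)\ge e^{\theta\|X\|}-2$ for $\theta>0$. Fact 4 and convexity of the exponential give
$$\mathbb E\,e^{\theta\|X\|}\le2+6N(e^{\theta^2/2}-1)\le6Ne^{\theta^2/2}.$$
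Jensen's inequality with $\theta=\sqrt{2\ln(6N)}$ yields $\mathbb E\|X\|\le\sqrt{2\ln(6N)}$. The right side of (10) is therefore at most $(8/\sqrt3)\mu\sqrt{N\ln(6N)}$. As $8/\sqrt3<5$, this proves (9). ∎

*Proof of Lemma 4.* We choose three numbers $\nu,\eta,\epsilon\in(0,1)$, in this order. Constants in $O(\nu)$ depend only on the input. Constants in $O(\epsilon)$ may also depend on $\nu$ and $\eta$.

*Step 1: encoding $M(y)$ by $O(t)$ constraints.* Let $N=2t+2$ and $F\in\mathbb R^{(d+s)\times N}$. Put $r_0=e_N$ and, for $a=1,\dots,t$,
$$\begin{aligned}
C_a&=[I_d\ \ 0],&r_a&=e_a,\\
C_{t+a}&=[M_a\ \ {-I_s}],&r_{t+a}&=e_N+e_a+\nu e_{t+a},\\
C_{2t+1}&=[0\ \ I_s],&r_{2t+1}&=e_N+\nu e_{2t+1}.
\end{aligned}$$
The matrix $\mathsf R=[r_0\ \cdots\ r_{N-1}]$ is invertible. Define
$$\Lambda_3=\mathrm{col}(\nu C_1,\dots,\nu C_{N-1},\ g^2[I_d\ \ 0]),\qquad X=\mathrm{diag}(\nu^{1-N},\dots,\nu^{-1},1),\qquad E_F=\Lambda_3FX^{-1},$$
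and let $\ell$ be the number of rows of $\Lambda_3$.

Suppose that $\omega\le1$, attained at the unit vector $y$. Take $Fe_N=\mathrm{col}(y,0)$ and $Fe_a=\mathrm{col}(0,M_ay)$ for $a\le t$, and let the other columns vanish. Then

$$\|F\|\le1,\qquad C_iFr_i=0\ \ (1\le i<N),\qquad|E_Fe_N|\ge g^2.\tag{11}$$

Suppose instead that $\omega\ge g^3$, and let $F$ satisfy $\|F\|\le\kappa$ and $|C_iFr_i|\le\nu$ for $1\le i<N$. Put $y=[I_d\ \ 0]Fe_N$. The constraints give $Fe_N=\mathrm{col}(y,0)+O(\nu)$ and $Fe_a=\mathrm{col}(0,M_ay)+O(\nu)$ for $a\le t$. Hence $g^3|y|\le\|M(y)\|\le\kappa+O(\nu)$. Since $X^{-1}=e_Ne_N^\top+O(\nu)$, we obtain

$$\|E_F\|\le g^2|y|+O(\nu)\le\kappa/g+O(\nu).\tag{12}$$

*Step 2: imposing the constraints by a Minkowski sum.* Let $D_1=\mathrm{diag}(\eta^{2i}I)_{i=1}^N$, partitioned like the rows of $\Lambda_3$, and let $D_2=\mathrm{diag}(\eta^{2j})_{j=0}^{N-1}$. Put
$$\Lambda_1=\eta D_1,\quad\Lambda_2=\eta D_1^{-1},\quad\Psi_1=D_2^{-1}(X\mathsf R)^{-1},\quad\Psi_2=D_2(X\mathsf R)^{-1}.$$
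The equation

$$E_F=\Lambda_1F_1\Psi_1+\Lambda_2F_2\Psi_2\tag{13}$$

is equivalent to the block equations
$$(\Lambda_3F\mathsf R)_{ij}=\eta^{1+2(i-j)}(F_1)_{ij}+\eta^{1-2(i-j)}(F_2)_{ij},\qquad1\le i\le N,\ \ 0\le j<N.$$
For $i=j$ the left side is $\nu C_iFr_i$. Choose $\eta$ so that $2\kappa\eta\le\nu^2$ and $\eta\|\Lambda_3\|\|\mathsf R\|_F\le1/2$. This has two consequences.

- If (13) holds with $\|F_1\|,\|F_2\|\le\kappa$, then $|C_iFr_i|\le\nu$ for all $i$.
- If $F$ is a contraction with all $C_iFr_i=0$, then (13) holds with $\|F_1\|,\|F_2\|\le1/2$. To see this, use $F_1$ for the blocks with $i<j$ and $F_2$ for those with $i>j$, and bound the Frobenius norms.

*Step 3: the two experiments.* Let $n=m=N+\ell$ and
$$\begin{aligned}
\Sigma&=\mathrm{diag}(\Psi_2,\ \epsilon\Lambda_2^{-1}),&\Xi&=\Sigma\,\mathrm{diag}(\epsilon\Psi_1^{-1},\ I_\ell),\\
\Delta_S&=\Sigma\,\mathrm{diag}(g^{-1}I_N,\ \epsilon\Lambda_1),&\Delta_T&=\Sigma\,\mathrm{col}(0,\Lambda_3).
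\end{aligned}$$

The source trajectory is $0,\Xi e_1,0,\Xi e_2,\dots,\Xi e_n,0$. The input is $(2/\epsilon)\Xi e_i$ on the step into $\Xi e_i$ and zero on the other steps. Up to a column permutation, $W_S=\mathrm{diag}(\Xi,2\Xi/\epsilon)$. Thus Assumption 1 holds and $\Theta_c=[0\ \ \frac\epsilon2I]$.

The target input is zero, and the target states are the columns of $\Sigma\,\mathrm{col}(X,0)$ followed by $0$. Hence $X_{T1}=\Sigma\,\mathrm{col}(XJ,0)$, where $Je_i=e_{i+1}$ for $i<N$ and $Je_N=0$. Note that $XJX^{-1}=\nu J$.

Write $\check A=\Sigma^{-1}A\Sigma$. By (1) and (2), $[A\ B]\in\mathcal I_\kappa$ if and only if there are matrices $[\Phi_1\ \Phi_1']$, $[\Phi_2\ \Phi_2']$ and $F$, each of norm at most $\kappa$, such that

$$\begin{aligned}
\check A&=\mathrm{diag}(g^{-1}I,\epsilon\Lambda_1)\,\Phi_1\,\mathrm{diag}(\epsilon^{-1}\Psi_1,I)+\epsilon\Sigma^{-1}\Phi_2\Sigma,\\
B&=\tfrac\epsilon2\big(I+\Delta_S\Phi_1'\Xi^{-1}+2\Phi_2'\big),\\
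\check A\,\mathrm{col}(I_N,0)&=\mathrm{col}(\nu J,E_F).
\end{aligned}\tag{14}$$

*Step 4: proof of (a).* Let $F$ be a contraction with all $C_iFr_i=0$, and take $F_1,F_2$ from Step 2. For any $Z$ with $\|Z\|\le g^{-2}$, choose
$$\Phi_1=\begin{bmatrix}g\epsilon\nu J\Psi_1^{-1}&gZ\\F_1&0\end{bmatrix},\quad\Phi_1'=0,\quad\Phi_2=\begin{bmatrix}0&0\\F_2&0\end{bmatrix},\quad\Phi_2'=-\tfrac12I.$$
Then $\|[\Phi_2\ \Phi_2']\|\le1$, and $\|\Phi_1\|\le\max\{1/g,1/2\}+O(\epsilon)\le1$ for small $\epsilon$. By (14), $\mathcal I$ contains the system with
$$B=0,\qquad\check A=\begin{bmatrix}\nu J&Z\\E_F&0\end{bmatrix}.$$
The choice $F=0$, $Z=0$ shows that $\mathcal I$ is always nonempty. The data can therefore be generated by systems that satisfy Assumption 2 and the disturbance bounds.

If $\omega\le1$, take $F$ from (11), and put $z=E_Fe_N$ and $Z=e_Nz^\top/|z|^2$. Then $\|Z\|\le g^{-2}$, and $\check A$ fixes $\mathrm{col}(e_N,z)$.

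*Step 5: proof of (b).* Let $\omega\ge g^3$ and $[A\ B]\in\mathcal I_\kappa$. Comparing the two expressions for the lower left block of $\check A$ in (14) gives (13), where $F_k$ is the lower left block of $\Phi_k$. By Step 2, (12) applies. The remaining blocks in (14) give
$$\check A=\begin{bmatrix}\nu J&g^{-1}\Phi_1^{12}+O(\epsilon)\\E_F&O(\epsilon)\end{bmatrix},$$
where $\Phi_1^{12}$ is the upper right block of $\Phi_1$. For small $\nu$ and $\epsilon$ it follows that
$$\|\check A\|\le\kappa/g+O(\nu)+O(\epsilon)\le\rho:=\tfrac12(1+\kappa/g)<1.$$
With $P=\Sigma\Sigma^\top$ and $Y=0$,
$$\mathcal L(\Theta)=\begin{bmatrix}\Sigma&0\\0&\Sigma\end{bmatrix}\begin{bmatrix}I&\check A\\\check A^\top&I\end{bmatrix}\begin{bmatrix}\Sigma&0\\0&\Sigma\end{bmatrix}^\top\succeq(1-\rho)\lambda_{\min}(P)I.$$
Any positive rational $\beta\le(1-\rho)\lambda_{\min}(P)/|\xi|$ gives (b).

Finally, every implied constant is bounded by a fixed polynomial in the dimensions and in the norms of matrices already constructed or of their inverses. Only powers $\nu^{O(N)}$ and $\eta^{O(N)}$ and their reciprocals occur. Hence $\nu$, $\eta$, $\epsilon$ and $\beta$ can be chosen as powers of two of polynomial bit length, and the construction takes polynomial time. ∎
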